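# The Worst-Case Delay of Belief-Weighted Option Selection under Observed Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Precup (1999) proposed acting on a hidden task by averaging per-task option values under the current belief. They proved that the values learned by this algorithm, SVF, converge. We ask how good a performance guarantee such convergence can give in the setting of their experiments. The objective is time to a goal, there are $n\ge2$ known tasks that differ only in the law of an observed i.i.d. disturbance, and there are $A$ options of $k$ steps each.

Suppose that an agent told the task can reach the goal from every state in expected time at most $D=hk$. We prove that greedy SVF with exact values takes expected time
$$O\Big(\frac{D^3}{k^2}\,\min\big\{\ln n,\ \sqrt{h\ln A\,\ln n}\big\}\Big).$$
We construct examples attaining this bound for all $k$, all $A\ge3$, all sufficiently large $h$, and all $n\le\exp\exp(A^{h/20})$. In these examples, always choosing the same option comes within $5k$ steps of optimal.

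A different selection rule, using the same values and beliefs, removes a factor $(D/k)^2$ from the upper bound. For large $h$, $A\ge 3$ and $16\le n\le A^h$, no agent can improve on that rule's worst case by more than a factor $O(\ln\ln n)$.

## 1 Introduction

A natural way to transfer knowledge is to store a solution for each task and combine the stored solutions when the current task is unknown. Perkins and Precup (1999) studied this approach for distributions of Markov Decision Problems, now usually called latent MDPs (Kwon et al., 2021). Their Separate Value Functions algorithm (SVF) learns one option-value function per task and chooses the option with the best belief-weighted value. They proved convergence of the values and expressed the hope that behavior would be nearly optimal when tasks are identified quickly. They gave no bound on performance.

With exact values, SVF is the QMDP rule of Littman, Cassandra and Kaelbling (1995). QMDP does not act to gain information, and in general it can loop forever. This objection does not apply to the Friction Mountain Car experiments of Perkins and Precup. There the agent observes a friction coefficient at every step, whatever it does, so all actions are equally informative.

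The closest analysis we know is that of Tan and Xu (2026). They bound the error of QMDP in discounted problems through the loss from choosing one action for all hidden states, and show that it vanishes as a hidden context becomes identifiable. Mercier and Van Hentenryck (2007) and Sinclair et al. (2023) bound the related rule of hindsight optimization through similar instance-dependent gaps. We know of no earlier matching worst-case bounds on the time QMDP takes to reach a goal.

We give such bounds for tasks driven by observed i.i.d. disturbances, in the parameter range stated above. The upper bound requires no separation between tasks and does not depend on the number of states or disturbance values. For $n\le A^h$, the worst case is of order $D^3\ln n/k^2$. Thus, at fixed $D$, longer options reduce the delay quadratically. Beyond $n=A^h$ the delay keeps growing, but only as $\sqrt{\ln n}$.

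The square root arises because the state can record the disturbances and offer choices that depend on whatever is currently in doubt. In our construction, a feature that is to be in doubt at time $t$ starts with entropy proportional to $t$. Covering all times up to $T$ therefore costs entropy proportional to $T^2$. The upper bound shows that nothing is cheaper.

Several ingredients come from earlier work. The cubic dependence uses the rare-exit construction of Azar, Munos and Kappen (2013), which Pla et al. (2026) use for sample complexity with exogenous inputs. Charging losses to information follows Russo and Van Roy (2016). Lemma 1 is a relative of the conditioning arguments of Montanari (2008), Raghavendra and Tan (2012), and Berta, Gavalakis and Kontoyiannis (2023). Elder (2016) constructed posteriors that are uncertain in a data-dependent direction. Our second example must sustain such uncertainty at every decision.

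Section 2 defines the problem and the domain of our examples. Section 3 proves the upper bounds. Sections 4 and 5 construct the task distributions and prove the lower bounds.

## 2 Problem Definition

The tasks share a countable state set, a start state, an absorbing goal, and known dynamics $s'=g(s,a,f)$. Here $a$ is a primitive action and $f$ is a *disturbance* from a finite set. A task $\theta$ is drawn from a known distribution on at most $n$ tasks, with entropy $H\le\ln n$. In task $i$, disturbances are drawn independently from a known law $F_i$. The agent observes the states and disturbances, but not $\theta$. Its cost is the number of primitive steps taken to reach the goal.

There are $A\ge2$ options. Each follows a deterministic policy for $k$ steps, or until the goal is reached. We call one execution a *round*, and write $Z_t$ for the block of $k$ disturbances in round $t$. Decision $t=0,1,\dots$ is made after observing $Z_{\le t}$. We let the sequence of blocks continue after the goal is reached.

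Let $V_i(s)$ be the least expected time to the goal in task $i$ using these options. Let $Q_i(s,o)$ be the same quantity when the first option is $o$. These are the usual optimal values with the sign reversed. We assume that, for a positive integer $h$,
$$V_i(s)\le D=hk\tag{1}$$
for every task $i$ and every state $s$ reachable from the start in a whole number of rounds, under any options and disturbances.

The Friction Mountain Car has this form whenever its optimal times are bounded. It has $A=3$ and $k\in\{1,20,100\}$. Throughout, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Coins and Doors

Our main examples have $A\ge3$ primitive actions, and each option repeats one action $k$ times. For $h\ge30$, set
$$d=\lfloor h/4\rfloor,\qquad p=4/D,\qquad \eta=\frac{10}{h-10}\in\Big[\frac{10}{h},\frac{15}{h}\Big].$$

There is a finite set of coins, and a task is the subset of coins that are *loaded*. At each step, with probability $p$, all coins are tossed independently and the disturbance is the vector of outcomes. Otherwise the disturbance is blank. A loaded coin shows heads with probability $(1+\eta)/2$. The other coins are fair.

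The agent starts at a *hub state*. Each hub state offers two nonempty lists $\mathcal L$ and $\mathcal R$ of at most $A^d$ coins each. Action 0 waits and leads to a hub state again. Action 1 leads to the root of a tree for $\mathcal L$, and every other action leads to the root of a tree for $\mathcal R$.

Each tree is $A$-ary of depth $d$, and the agent descends by choosing actions. Every move, including waiting, takes $k$ steps and is determined by the action at its first step. The leaves are *doors*, labelled with the coins of the list so that every listed coin appears. At a door the agent has no further control. It reaches the goal the next time that door's coin shows heads.

## 3 Algorithms

We study SVF with exact values and no exploration, which corresponds to the off-line performance measure of Perkins and Precup. In state $s$ with posterior belief $B$, it chooses an option minimizing $\sum_iB_iQ_i(s,o)$, breaking ties in a fixed order. Put
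$$\Lambda=\min\{H,\sqrt{hH\ln A}\}.$$

**Theorem 1.** *For every task distribution of Section 2 satisfying (1), greedy SVF with exact values takes expected time $O(D+Dh^2\Lambda)$.*

The proof uses two lemmas. The first bounds how much a short message about the task can help in predicting the next block.

**Lemma 1.** *Let each $Y_t$ be a function of $(\theta,Z_{\le t})$. Then*
$$\sum_{t\ge0}I(Y_t;Z_{t+1}\mid Z_{\le t})\le H.\tag{2}$$
*If each $Y_t$ takes at most $e^\kappa$ values, then for all integers $a\ge N\ge1$,*
$$\sum_{t=a}^{a+N-1}I(Y_t;Z_{t+1}\mid Z_{\le t})\le2\sqrt{\kappa H}.\tag{3}$$

**Proof:** Write $\mathrm{Ent}$ for entropy. Let $e_t=\mathrm{Ent}(Z_{t+1}\mid Z_{\le t})$ and
$$J_t=I(\theta;Z_{t+1}\mid Z_{\le t})=e_t-\mathrm{Ent}(Z_1\mid\theta).$$
The chain rule gives $\sum_tJ_t\le H$, and (2) follows by data processing. By exchangeability $J_t$ is nonincreasing, so $J_a\le H/N$.

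For (3) we may assume $\kappa,H>0$. Given $(Z_{\le t},Y_t)$, the later blocks are identically distributed. Hence, for every $m\ge1$,
$$
\begin{aligned}
m\,\mathrm{Ent}(Z_{t+1}\mid Z_{\le t},Y_t)&\ge \mathrm{Ent}(Z_{t+1},\dots,Z_{t+m}\mid Z_{\le t},Y_t)\\
&\ge e_t+\dots+e_{t+m-1}-\kappa\ \ge\ m\,e_{t+m-1}-\kappa .
\end{aligned}
$$
Therefore $I(Y_t;Z_{t+1}\mid Z_{\le t})\le\kappa/m+J_t-J_{t+m-1}$. The differences telescope to at most $(m-1)J_a$, so the sum in (3) is at most $N\kappa/m+(m-1)H/N$. Take $m=\lceil N\sqrt{\kappa/H}\rceil$. q.e.d.

The second lemma bounds the loss of a single decision,
$$r(s,B)=\min_o\sum_iB_iQ_i(s,o)-\sum_iB_iV_i(s).$$

Fix a deterministic optimal policy $\pi_i$ for each task, extended arbitrarily to the goal. Starting from $s$ with $\theta\sim B$, the *expert* follows $\pi_\theta$. Let $\mu$ be the law of its record $(o_0,Z_1,o_1,Z_2,\dots)$. By (1) and Markov's inequality, applied every $2h$ rounds, the probability that it has not finished after $u$ rounds is at most
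$$\delta_u=2^{-\lfloor u/(2h)\rfloor}.$$

The *imitator* does not know $\theta$. It draws each option from its conditional law under $\mu$, given the record so far. Concretely, it keeps the set of tasks whose policies agree with all of its choices so far. It draws a task from this set in proportion to the current belief and takes that task's option. If the set has belief zero, it takes a fixed option. Let $\nu$ be the law of its record.

The two laws use the same conditional probabilities for options. Under $\nu$, however, past options say nothing about the next block beyond what past blocks say. Thus $\mu\ll\nu$, and on the first $u$ rounds the relative entropy of $\mu$ with respect to $\nu$ is
$$\Gamma_u(s,B)=\sum_{v=0}^{u-1}I_\mu(o_0,\dots,o_v;Z_{v+1}\mid Z_{\le v}).$$
This is a directed information (Massey, 1990). Ortega et al. (2021) discuss the mismatch between these two laws in imitation. Since $\sum(\sqrt\mu-\sqrt\nu)^2$ is at most the relative entropy, every event $E$ determined by the first $u$ rounds satisfies
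$$\big|\sqrt{\mu(E)}-\sqrt{\nu(E)}\big|\le\sqrt{\Gamma_u}.\tag{4}$$

**Lemma 2.** *For every non-goal state $s$ covered by (1), every belief $B$ and every integer $U\ge1$,*
$$r(s,B)\le3k\sum_{u=1}^{U}\sqrt{\delta_{u-1}\Gamma_u}+12D\,\Gamma_U+2D\,\delta_U.$$

**Proof:** Let $\rho_u$ be the likelihood ratio $\mu/\nu$ of the first $u$ rounds. Let $\tau$ be the first $u$ at which the goal has been reached, or $\rho_u<1/2$, or $u=U$. Note that $\tau\ge1$. Let $X$ be the number of steps paid for in the first $\tau$ rounds.

Consider an agent that imitates until $\tau$, is then told $\theta$, and follows $\pi_\theta$. Its first option is independent of $\theta$, so its expected time is at least $\min_o\sum_iB_iQ_i(s,o)$. Also $\sum_iB_iV_i(s)\ge E_\mu X$. Hence
$$r(s,B)\le E_\nu X-E_\mu X+D\,\nu(\text{not finished at }\tau).$$

We can write $X$ as the sum of the indicators of the events $E_{u,j}$, for $1\le u\le U$ and $1\le j\le k$. Here $E_{u,j}$ says that $\tau\ge u$ and the goal is not reached before step $j$ of round $u$. On $\{\tau\ge u\}$ we have $\rho_{u-1}\ge1/2$, so
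$$\mu(E_{u,j})\le\mu(\tau\ge u)\le\delta_{u-1},\qquad \nu(E_{u,j})\le\nu(\tau\ge u)\le2\delta_{u-1}.$$
By (4), $\nu(E_{u,j})-\mu(E_{u,j})\le(1+\sqrt2)\sqrt{\delta_{u-1}\Gamma_u}$. This gives the first term.

The event $E=\{\rho_\tau<1/2\}$ has $\mu(E)\le\nu(E)/2$. So (4) gives $\nu(E)\le\Gamma_U/(1-2^{-1/2})^2\le12\Gamma_U$. Outside $E$, not finishing means that $\tau=U$ and $\rho_U\ge1/2$ with the goal not yet reached. This has $\nu$-probability at most $2\delta_U$. q.e.d.

**Proof of Theorem 1:** Let $s_t$ and $B^t$ be SVF's state and belief at decision $t$. Both are functions of $Z_{\le t}$. Call the decision *active* if $s_t$ is not the goal. Put $\Phi_t=\sum_iB^t_iV_i(s_t)\in[0,D]$. At an active decision, the cost $c_t$ of the next round satisfies
$$E[c_t+\Phi_{t+1}\mid Z_{\le t}]=\Phi_t+r(s_t,B^t).\tag{5}$$

Consider a finite window of consecutive decisions, and let $M$ be the expected number of active ones. Suppose that, summing over the window,
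$$\sum_tE\,\Gamma_u(s_t,B^t)\le u(1+u/h)\lambda\qquad\text{for all }u\ge1.\tag{6}$$
All active rounds but at most one cost $k$. We sum (5), divide by $k$, and apply Lemma 2 and the Cauchy–Schwarz inequality:
$$M-1\le h+3\sqrt{M\lambda}\sum_{u=1}^U\sqrt{\delta_{u-1}u(1+u/h)}+12hU(1+U/h)\lambda+2h\delta_UM.$$
Take $U=2h\lceil\log_2(4h)\rceil$. The last term is then at most $M/2$, and $hU(1+U/h)=O(h^3)$. Grouping the terms $2h$ at a time shows that the sum over $u$ is $O(h^{3/2})$. Solving for $M$ gives
$$M=O(h+h^3\lambda).\tag{7}$$

It remains to verify (6). Start an expert at $s_t$ and feed it the actual blocks $Z_{t+1},Z_{t+2},\dots$. Let $Y_{t,v}$ be its first $v+1$ options. This is a function of $(\theta,Z_{\le t+v})$ with at most $A^{v+1}$ values, and
$$E\,\Gamma_u(s_t,B^t)=\sum_{v<u}I(Y_{t,v};Z_{t+v+1}\mid Z_{\le t+v}).$$
Applying (2) for each $v$ gives (6) with $\lambda=H$ on every window. By (7), the expected time is $O(D+Dh^2H)$.

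On the window $N\le t<2N$, inequality (3) bounds the left side of (6) by $2u\sqrt{uH\ln A}$. Since $2\sqrt{u/h}\le1+u/h$, condition (6) holds with $\lambda=\sqrt{hH\ln A}$. Also, $M$ is at least $N$ times the probability of not finishing within $2N$ rounds. By (7), this probability is at most $1/2$ when
$$N=N(H):=\big\lceil C\big(h+h^3\sqrt{hH\ln A}\big)\big\rceil$$
for a suitable constant $C$. The same holds from any state covered by (1) and any initial belief, with $H$ the entropy of that belief.

Now divide the run into phases $j=0,1,\dots$. Phase $j$ lasts $2N(H_j)$ rounds, where $H_j$ is the entropy of the belief at its start. The agent is still active at that point with probability at most $2^{-j}$. Phases start at bounded stopping times, beliefs form a martingale, and entropy is concave, so $EH_j\le H$. By Cauchy–Schwarz,
$$E\big[\mathbf 1\{\text{active at the start of phase }j\}\sqrt{H_j}\big]\le2^{-j/2}\sqrt H.$$
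Summing over phases bounds the expected time by $O(D+Dh^2\sqrt{hH\ln A})$. q.e.d.

The imitator needs only SVF's tables and beliefs, so it can also serve as an algorithm. The *restarted imitator* runs it afresh from the current state and belief every $2h$ rounds. Like posterior sampling (Strens, 2000), it behaves consistently over a stretch of time.

**Theorem 2.** *For every task distribution of Section 2 satisfying (1), the restarted imitator takes expected time $O(D+D\Lambda)$.*

**Proof:** Call each stretch of $2h$ rounds an epoch. Let $\sigma$ be the conditional probability of finishing in an epoch begun while active. The expert would finish with probability at least $1/2$. So (4) gives $\sqrt{1/2}\le\sqrt\sigma+\sqrt{\Gamma_{2h}}$, and hence $1\le4\sigma+4\Gamma_{2h}$. The agent finishes only once. In any set of epochs, the expected number begun while active is therefore at most $4+4\sum E\,\Gamma_{2h}$.

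To bound this sum, condition on the agent's random numbers, which are independent of the task and the blocks. The sum then has the form in Lemma 1. The variable $Y_t$ lists the choices, up to decision $t$, of an expert started at the beginning of the epoch containing $t$. It has at most $A^{2h}$ values.

By (2), the expected number of active epochs is at most $4+4H$. If $2h$ divides $N$, then by (3) the expected number in the window $[N,2N)$ is at most $4+8\sqrt{2hH\ln A}$. So the agent finishes within $O(1+\sqrt{hH\ln A})$ epochs with probability at least $1/2$. The phase argument of Theorem 1 gives the same bound in expectation. Each epoch costs at most $2D$. q.e.d.

## 4 Example Details

We now complete the description of the Coins and Doors examples. From here on, $h$ exceeds a sufficiently large absolute constant.

### 4.1 Option Values

The expected time at a door is $D/2$ if its coin is fair. If the coin is loaded, it is $D/(2(1+\eta))=D/2-5k$. Put $b=(d+1)k+D/2\le D$. Always choosing action 1 takes expected time at most $b$ from any state at which a round can start, so (1) holds. At a hub state $V_\theta\ge b-5k$. This fixed policy is therefore within $5k$ of optimal in every task.

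Say that a list is *hit* if it contains a loaded coin. Entering the tree of a list has option value $b-5k$ if the list is hit, and $b$ otherwise. Let $\mathcal L',\mathcal R'$ be the lists offered after waiting one round. The belief-weighted value of waiting is at most $k+b-5k\Pr(\mathcal L'\cup\mathcal R'\text{ is hit})$. Hence SVF waits whenever
$$\Pr(\mathcal L'\cup\mathcal R'\text{ is hit})-\max\{\Pr(\mathcal L\text{ is hit}),\Pr(\mathcal R\text{ is hit})\}>\tfrac15,\tag{8}$$
where all probabilities are conditional on the disturbances seen so far.

### 4.2 Fixed Lists

Let $n'$ be the largest even number not exceeding $\min\{n,A^d\}$. There are $n'$ coins, and exactly one, chosen uniformly, is loaded. There is a single hub state, whose lists divide the coins into equal halves.

### 4.3 Moving Lists

Put
$$K=\frac{d\ln A}{3}\ge\frac{h\ln A}{15},\qquad L=\Big\lfloor\sqrt{\frac{\ln n}{54000K}}\Big\rfloor .$$
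We use this example when $L\ge4$. Coins belong to levels $l=1,\dots,L$. Let $w_l=1/(1+e^{lK})$, and give level $l$ exactly $\lceil8/w_l\rceil$ coins.

Under an auxiliary law $\tilde P$, each coin of level $l$ is loaded independently with probability $w_l$. The expected number of loaded coins per level lies between 8 and 9. The task distribution $P$ is $\tilde P$ conditioned on $|\theta|\le27000L$. There are fewer than $e^{2LK}-1$ coins, so there are at most $\exp(54000L^2K)\le n$ tasks. We also write $P$ and $\tilde P$ for the joint laws of the task and the disturbances.

Under $\tilde P$, the coins remain independent given the observations. After $m$ tosses, the posterior log-odds that a coin $j$ of level $l$ is loaded are $S_j(m)-lK$. Here $S_j(m)$ is the log-likelihood ratio, loaded against fair, of that coin's outcomes. Call the coin *eligible* if these log-odds lie in $[-2K,-K]$. Its posterior probability, which we call its *mass*, then lies in $[e^{-2K}/2,\,e^{-K}]$. Let $W_m$ be the total mass of the eligible coins.

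Set
$$m^*=\lfloor(L-3)K/\eta^2\rfloor,\qquad x^*=\lfloor m^*/(3000p)\rfloor.$$
While the agent waits, the state records the disturbances, up to the first $x^*$ of them. The state set is thus finite. Call a hub state *regular* if its record has $W_m\ge2$, where $m$ is the number of tosses recorded.

At a regular hub state, build $\mathcal L$ by adding eligible coins until its $\tilde P$-posterior probability of being hit reaches $1/2$. Build $\mathcal R$ in the same way from the remaining eligible coins. A list of mass $y$ is hit with probability at least $1-e^{-y}$, and each coin has mass at most $e^{-K}\le0.01$. So each list uses mass less than 1, and both can be completed. Each has at most $2e^{2K}\le A^d$ coins.

Under the $\tilde P$-posterior at a regular hub state, each list is therefore hit with probability in $[0.5,0.51]$. By independence, their union is hit with probability at least $3/4$. At other hub states the lists are arbitrary.

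## 5 Lower Bounds

Write $\Lambda_n=\min\{\ln n,\sqrt{h\ln A\ln n}\}$.

**Theorem 3.** *There is a constant $h_0$ such that the following holds for all $k\ge1$, $A\ge3$, $h\ge h_0$ and $2\le n\le\exp\exp(A^{h/20})$. There is a Coins and Doors distribution on at most $n$ tasks, satisfying (1), on which greedy SVF with exact values takes expected time $\Omega(Dh^2\Lambda_n)$. On the same distribution, always choosing one fixed option is within $5k$ steps of optimal in every task.*

**Proof:** Section 4.1 established (1) and the last claim. We bound the time SVF waits in each of the two examples.

*Fixed lists.* The union of the lists is always hit. By (8), SVF waits as long as its belief $B(\mathcal L)$ that $\mathcal L$ is hit lies in $(1/4,3/4)$.

Let $x=\lfloor\ln(1+n'/32)/(p\eta^2)\rfloor$. Let $P_{\mathcal L}$ and $P_{\mathcal R}$ be the laws of the first $x$ disturbances given that $\mathcal L$ or $\mathcal R$ is hit. Let $P_0$ be their law when all coins are fair.

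Under $P_0$, the likelihood ratio of any one task has second moment $(1+p\eta^2)^x$. The product of the ratios of two distinct tasks has mean 1. Consequently
$$\chi^2(P_{\mathcal L}\|P_0)=\chi^2(P_{\mathcal R}\|P_0)=\frac{(1+p\eta^2)^x-1}{n'/2}\le\frac1{16}.$$
Total variation is at most $\frac12\sqrt{\chi^2}$, so $\mathrm{TV}(P_{\mathcal L},P_{\mathcal R})\le1/4$. At step $x$,
$$E\big|B(\mathcal L)-\tfrac12\big|=\tfrac12\mathrm{TV}(P_{\mathcal L},P_{\mathcal R})\le\tfrac18.$$

By Doob's maximal inequality, the belief stays in $(1/4,3/4)$ through step $x$ with probability at least $1/2$. Since $\ln(1+n'/32)\ge(\ln n')/32$, the expected time is at least
$$\frac{x+1}{2}=\Omega\big(Dh^2\min\{\ln n,K\}\big).$$
If $L\le3$, then $\ln n=O(K)$ and the theorem follows.

*Moving lists.* Suppose $L\ge4$. We first show that the hub states are very likely to stay regular. Fix $m\le m^*$, and let $S$ be distributed as $S_j(m)$ for a loaded coin. Then
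$$Ee^{-S}=1,\qquad Ee^{S}=(1+\eta^2)^m\le e^{(L-3)K}.$$
By Markov's inequality, $-K\le S\le(L-2)K$ with probability at least $1-2e^{-K}\ge1/2$. For such $S$, the level $l=\lfloor S/K\rfloor+2$ lies in $\{1,\dots,L\}$ and satisfies $S-lK\in[-2K,-K]$.

Under $\tilde P$, the mean of $W_m$ is the expected number of coins that are both loaded and eligible. Therefore
$$E_{\tilde P}W_m\ge8\sum_{l=1}^L\Pr\big(S-lK\in[-2K,-K]\big)\ge4.$$
Moreover, $W_m$ is a sum of independent terms in $[0,e^{-K}]$, one for each coin. The Chernoff bound gives $\tilde P(W_m<2)\le\exp(-e^K/2)$.

We have $m^*+1\le LKh^2$ and $h\le15K$. The restriction on $n$ gives $\ln L\le A^{h/20}\le e^{3K/4}$. Hence $(m^*+1)\exp(-e^K/2)\le1/3000$ when $h_0$ is large.

Let $G$ be the event that all three of the following hold:

- $W_m\ge2$ for every $m\le m^*$;
- at most $m^*$ tosses occur in the first $x^*$ steps;
- $|\theta|\le27000L$.

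The first fails with $\tilde P$-probability at most $1/3000$ by the union bound. So does each of the others, by Markov's inequality. Thus $\tilde P(G)\ge0.999$.

Let $G'$ be the event that the $\tilde P$-posterior probability of $G$ is at least $0.99$ at every step up to $x^*$. Doob's inequality gives $\tilde P(G')\ge0.9$. Since $P$ is obtained by conditioning on an event that contains $G$, we get $P(G')\ge1/2$.

Now suppose that $G'$ occurs, and consider a decision at a hub state at step $x\le x^*-k$. The event $G$ has positive posterior probability, so the current hub state is regular. The next one is regular with $\tilde P$-posterior probability at least $0.99$. Under $\tilde P$, the first term of (8) is therefore at least $0.99\cdot0.75=0.7425$, and the maximum is at most $0.51$.

Passing to $P$ conditions on an event of posterior probability at least $0.99$. This changes each probability by at most $0.01$. The left side of (8) is thus at least $0.7325-0.52>1/5$, and SVF waits.

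The expected time is therefore at least
$$\frac{x^*-k}{2}=\Omega(Dh^2LK)=\Omega\big(Dh^2\sqrt{h\ln A\ln n}\big).$$
q.e.d.

The optimal POMDP policy takes expected time at most $D$ in both examples. Theorems 1 and 3 therefore show that, in the range of Theorem 3, the worst-case excess of SVF over that policy is $\Theta(Dh^2\Lambda_n)$. The values are already exact, so learning them faster cannot remove this delay.

The fixed-list example also separates SVF from the other algorithm of Perkins and Precup, which keeps one value function $Q$ for all tasks. Its update for waiting is stationary only if $Q(\text{hub},\text{wait})=k+\min_oQ(\text{hub},o)$. At any fixed point, its greedy policy leaves the hub immediately and is within $5k$ steps of optimal.

Finally, we bound what any other agent could gain. The construction uses the secret-sharing scheme of Shamir (1979).

**Theorem 4.** *For all $k\ge1$, $A\ge3$, sufficiently large $h$ and $16\le n\le A^h$, there is a task distribution of Section 2 on at most $n$ tasks, satisfying (1), on which every agent takes expected time $\Omega(D\ln n/\ln\ln n)$.*

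**Proof:** Let $d'=\lfloor h/8\rfloor$, and let $m$ be the largest integer with $(8m^2)^m\le\min\{n,A^{d'}\}$. This minimum is at least $\max\{16,n^{1/16}\}$, so $m\ge1$ and $m=\Omega(\ln n/\ln\ln n)$. Choose a prime $q\in[4m^2,8m^2]$.

The task $\theta$ is a uniformly random polynomial of degree less than $m$ over $\mathbb F_q$. With probability $p=4/D$, the disturbance is a point $(y,\theta(y))$ with $y$ uniform. Otherwise it is blank.

The agent descends an $A$-ary tree of depth $d'$, one level per round. The leaves are labelled with polynomials so that all $q^m$ appear. At a leaf the agent waits for the next point. If the point lies on the leaf's polynomial, the agent reaches the goal. Otherwise it returns to the root at the end of the round. An agent told the task needs at most two attempts, so $V_i\le2((d'+1)k+D/4)\le D$.

Given fewer than $m$ points, the value of $\theta$ at a new argument is uniform. For $j\le m$, the $j$-th point therefore releases the agent with probability at most $(j-1)/q+1/q$. So the first $m$ points release it with probability at most $m^2/q\le1/4$.

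By Markov's inequality, with probability at least $1/2$ at most $m$ points arrive in the first $\lfloor m/(2p)\rfloor$ steps. The time thus exceeds $m/(2p)$ with probability at least $1/4$, and its mean is at least $mD/32$. q.e.d.

## 6 Conclusion

We have determined, up to constants and in the range of Theorem 3, the worst-case time of converged, greedy SVF on tasks driven by observed i.i.d. disturbances. SVF can be slow even when all actions are equally informative. Its values assume that the task will be known after one more option, so it repeatedly pays for a short wait. Longer options make that wait more expensive and reduce the worst-case delay. They may also increase $D$, so the bound need not favor the longest options.

The restarted imitator uses the same tables and improves the guarantee by a factor $(D/k)^2$. In the range of Theorem 4, this is all that can be gained, up to a factor $O(\ln\ln n)$.

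Our examples use tasks that are hard to tell apart, so they do not contradict the hope of Perkins and Precup for quickly identified tasks. The moving-list example also needs a large state set and a nonuniform task distribution. We have not analyzed SVF with random exploration, and we do not know the best worst-case time over all agents when $n$ is much larger than $A^h$.
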